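\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\y{\boldsymbol{y}}
\def\bb{\boldsymbol{b}}
\def\cc{\boldsymbol{c}}
\def\A{\mathrm{A}}
\def\D{\mathrm{D}}
\def\H{\mathbb{H}}
\def\V{\mathbb{V}}
\def\K{\mathcal{K}}
\def\N{\mathcal{N}}
\def\E{\mathcal{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\gg{\mathfrak{g}}
\def\mm{\mathfrak{m}}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Blow-up for critical CBF equations with potential]{Stable blow-up for 3D convective Brinkman-Forchheimer equations with small critical damping, perturbed by a subdifferential}
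\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the unforced convective Brinkman-Forchheimer (CBF) equations with potential
\begin{equation*}
\partial_t\y-\mu\Delta\y+(\y\cdot\nabla)\y+\alpha\y+\beta|\y|^{r-1}\y+\nabla p+\Psi(\y)\ni\boldsymbol{0},\quad\nabla\cdot\y=0,
\end{equation*}
on the three-dimensional torus. For a class of subdifferentials $\Psi$, Gautam, Kinra and Mohan obtained global strong solutions when $r>3$, or $r=3$ and $2\beta\mu\geq1$. We show that some lower bound on $\beta\mu$ is necessary at the critical exponent. We construct one closed subspace $\K$, spanned by Stokes eigenfunctions, and a small number $\theta_0>0$ with the following property. If $\Psi$ is the normal cone to $\K$, $r=3$ and $\beta\mu\leq\theta_0$, then a nonempty open set of initial data in $\K$ leads to blow-up at a finite time $T_*$, at the self-similar rate $\|\y(t)\|_{L^\infty}\asymp(T_*-t)^{-1/2}$. The same potential gives the same conclusion for $r\in[1,3)$ and all $\beta$. It does not contribute to the energy balance of any Stokes eigenspace. The proof rests on a cascade whose local Reynolds number is regulated by the viscosity. We make no claim of blow-up for the equations without potential.
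\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model}
Let $\T^3=(\R/\Z)^3$. The CBF equations are the Navier-Stokes equations (NSE) with the Darcy and Forchheimer drag forces of a porous medium. We consider them with a potential and without external force:
\begin{equation}\label{model}
\left\{
\begin{aligned}
\partial_t\y-\mu\Delta\y+(\y\cdot\nabla)\y+\alpha\y+\beta|\y|^{r-1}\y+\nabla p+\Psi(\y)&\ni\boldsymbol{0}&&\text{in }\T^3\times(0,T),\\
\nabla\cdot\y&=0&&\text{in }\T^3\times[0,T),\\
\y(0)&=\y_0&&\text{in }\T^3.
\end{aligned}\right.
\end{equation}
Here $\y$ is the velocity, $p$ is the pressure, $\mu>0$, $\alpha,\beta\geq0$, $r\geq1$, and $\Psi$ is the subdifferential of a convex function. In control problems, $\Psi$ is typically the normal cone to a closed convex set $\K$, and it describes a feedback that keeps the flow in $\K$. The exponent $r=3$ is \emph{critical}: the cubic drag respects the scaling of NSE, and $\beta\mu$ is then a dimensionless number. We ask whether the size of this number really matters for global solvability.

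\subsection{Literature survey}
Without potential, global strong solutions exist for $r>3$ (see, for example, \cite{KZ}), and for $r=3$ with $4\beta\mu\geq1$ by Hajduk and Robinson \cite{HR}. For the local theory when $r\leq3$, see \cite{HRS}. Normal cone feedbacks for NSE were studied by Barbu and Sritharan \cite{BS}, and more general potentials by Lefter \cite{Le}; their strong solutions are local in three dimensions. Gautam, Kinra and Mohan \cite{GKM} treated \eqref{model} for a class of potentials that contains the normal cone to every closed convex set which contains the origin and is invariant under the Stokes resolvents. Their result is global for $r>3$ and for $r=3$ with $2\beta\mu\geq1$, and local in the other three-dimensional cases. In both \cite{HR} and \cite{GKM} the condition on $\beta\mu$ comes from Young's inequality, which leaves open whether any such condition is needed.

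Blow-up has been studied mainly without damping. Tao \cite{Tao} proved it for an equation in which the nonlinearity of NSE is replaced by an averaged one. The work closest to ours is that of Miller \cite{Mi}, who keeps $(\y\cdot\nabla)\y$ and projects it onto a space of polarized Fourier modes. He obtains blow-up when $-\Delta$ is weakened to $(-\Delta)^{s}$ with $s<\frac{\log3}{6\log2}\approx0.264$. For recent results on shell models, see \cite{Pa,CDP}. For NSE with a smooth external force, see \cite{LR} and the references there. None of these constructions includes a cubic drag.

We borrow several ideas from this literature. Polarized modes and the class of odd, permutation symmetric fields are used in \cite{Mi}. The use of an exponentially small seed and an amplifier to delay a transfer of energy is due to \cite{Tao}. The successive amplification of finer layers by coarser ones also underlies \cite{CM,Pa}.

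\subsection{Difficulties, approaches and novelties}
The following discussion is heuristic. Take $\mu=1$, $r=3$, and a velocity of size $RN$ at frequency $N$. Viscosity, convection and drag act at the rates $N^2$, $RN^2$ and $\beta R^2N^2$. In a cascade such as that of \cite{Tao}, the local Reynolds number $R$ grows geometrically, so the drag would eventually dominate for every $\beta>0$. We must instead keep $R$ bounded above and below through infinitely many scales. The drag then has the same relative size at every scale, and it couples modes that the quadratic term does not couple. Thus each step has to correct the errors of the previous one, in size and in shape. The potential cannot be adjusted for this purpose, since it is fixed before the coefficients and the initial datum.

Our $n$-th level consists of wave packets with frequencies between $\lambda^n$ and $\lambda^{n+1}$, roughly, where $\lambda$ is large. A packet $a_n$ sends a tiny signal up a ladder of packets $c_{n,j}$. The signal seeds a pair $(b_n,b_n')$, which is amplified by $a_n$, and the self-interaction of $b_n$ produces $a_{n+1}$. Two effects make this process stable.

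First, the amplification is strongest at the origin. So $b_n$ concentrates there, and the Fourier coefficients of $a_{n+1}$ are almost constant whatever the small errors in $a_n$ were. This restores the shape.

Second, $b_n$ grows only after $a_n$ has crossed a threshold set by the viscosity. If $a_n$ grows like $\exp(h_n\lambda^{2n}t)$, then to leading order
\begin{equation*}
2h_{n+1}-\log(1+2h_{n+1})=h_n.
\end{equation*}
This recurrence maps $[1,2]$ into its interior. This restores the size and produces the self-similar rate.

\subsection{Outline of the paper}
Section \ref{sec2} contains the setting and the main result (Theorem \ref{main}). In Section \ref{sec3} we construct $\K$ and reduce \eqref{model} to equations for the envelopes of the packets. These are analysed in Section \ref{sec4}. The theorem is proved in Section \ref{sec5}, and Section \ref{sec6} gives two applications.

\section{Functional Settings and Preliminaries}\label{sec2}

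\subsection{Function spaces and linear operator}
Let $\H$ and $\V$ be the spaces of real divergence-free vector fields in $L^2(\T^3)$ and $H^1(\T^3)$, and let $(\cdot,\cdot)$ be the inner product of $\H$. The torus always carries the measure of total mass one. We write $\mathcal{P}$ for the Leray projection and $\A=-\Delta$, with $\D(\A)=\V\cap H^2(\T^3)$, for the Stokes operator.

\subsection{Bilinear and nonlinear operators}
Set $\mathcal{B}(\y)=\mathcal{P}[(\y\cdot\nabla)\y]$. By a \emph{drag law} we mean a $C^1$ map $\N:\R^3\to\R^3$ of the form $\N(z)=\varrho(|z|)z$, with $\varrho$ nonnegative and nondecreasing. In \eqref{model}, $\varrho(s)=\alpha+\beta s^{r-1}$. Since $\N'(z)\geq\varrho(|z|)\mathrm{I}$, a drag law is monotone and
\begin{equation}\label{drag}
\int_{\T^3}\N(\y)\cdot\A\y\d x\geq\int_{\T^3}\varrho(|\y|)|\nabla\y|^2\d x,\qquad\y\in\D(\A).
\end{equation}

\subsection{The potential}
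Let $\K\subset\H$ be the closed span of an orthogonal family of mean-zero eigenfunctions of $\A$. The orthogonal projection $\mathrm{P}_\K$ commutes with $\A$. We take for $\Psi$ the subdifferential of the indicator function of $\K$, so that $\Psi(\y)=\K^\perp$ for $\y\in\K$. Its Yosida approximation is $\Psi_\epsilon=\epsilon^{-1}(\mathrm{I}-\mathrm{P}_\K)$, and $(\A\y,\Psi_\epsilon(\y))\geq0$. Hence $\Psi$ satisfies the hypotheses (H.1)-(H.3) of \cite{GKM}, with both constants in (H.3) equal to zero. The inclusion \eqref{model} is equivalent to
\begin{equation}\label{eq}
\partial_t\y+\mu\A\y+\mathrm{P}_\K\big[\mathcal{B}(\y)+\mathcal{P}\N(\y)\big]=\boldsymbol{0},\qquad\y(t)\in\K,\qquad\y(0)=\y_0.
\end{equation}
The next result is standard (compare \cite{GKM,HR}).

\begin{proposition}\label{local}
Let $\N$ be a drag law and $\y_0\in\K\cap\D(\A)$. Then \eqref{eq} has a unique maximal strong solution, which belongs to $W^{1,\infty}(0,T;\H)\cap L^\infty(0,T;\D(\A))$ for every $T<T_*$. If $T_*<\infty$, then $\|\nabla\y(t)\|_{\H}\to\infty$ as $t\to T_*$. If $\varrho(s)-s^2/(4\mu)$ is bounded below, then $T_*=\infty$. For \eqref{model} this covers $r>3$ with $\beta>0$, and $r=3$ with $4\beta\mu\geq1$.
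\end{proposition}

\begin{proof}
Use Galerkin approximations in the eigenfunctions spanning $\K$. One may test with $\y$ and $\A\y$, and test the differentiated equation with $\partial_t\y$. By \eqref{drag} and monotonicity the drag has a favourable sign each time. This gives the energy inequality and
\begin{equation*}
\tfrac{\mathrm{d}}{\mathrm{d}t}\|\nabla\y\|_\H^2\leq C_\mu\|\nabla\y\|_\H^6,\quad
\tfrac{\mathrm{d}}{\mathrm{d}t}\|\partial_t\y\|_\H^2\leq C_\mu\|\nabla\y\|_\H^4\|\partial_t\y\|_\H^2,\quad
\|\A\y\|_\H\leq C_\mu(\|\partial_t\y\|_\H+\|\nabla\y\|_\H^3).
\end{equation*}
Existence and the continuation criterion follow by compactness. The second estimate also holds for the difference of two solutions in place of $\partial_t\y$, which gives uniqueness. Global existence follows from \eqref{drag} and $|(\mathcal{B}(\y),\A\y)|\leq\mu\|\A\y\|_\H^2+\frac1{4\mu}\int|\y|^2|\nabla\y|^2$.
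\end{proof}

\subsection{Main result}

\begin{theorem}\label{main}
There exist a closed subspace $\K\subset\H$, spanned by an orthogonal family of mean-zero Stokes eigenfunctions, and a number $\theta_0>0$ with the following property. Let $\Psi$ be the normal cone to $\K$, let $\mu>0$ and $\alpha,\beta\geq0$, and assume that
\begin{equation*}
\text{either}\quad r=3\ \text{ and }\ \beta\mu\leq\theta_0,\qquad\text{or}\quad r\in[1,3).
\end{equation*}
Then for every $\epsilon>0$ there is a nonempty set $\mathcal{O}\subset\K\cap\D(\A)$, relatively open for the norm of $\V$, such that every $\y_0\in\mathcal{O}$ satisfies $\|\y_0\|_\H<\epsilon$ and the strong solution of \eqref{model} has lifespan $T_*<\epsilon$. Moreover, for $t$ close to $T_*$,
\begin{equation}\label{rates}
\|\y(t)\|_{L^\infty}\asymp(T_*-t)^{-1/2},\qquad\|\nabla\y(t)\|_\H\asymp(T_*-t)^{-3/8},
\end{equation}
where $\asymp$ means that the ratio lies between two positive constants depending only on $\mu$.
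\end{theorem}

\begin{remark}
1.) By Proposition \ref{local} and Theorem \ref{main}, one and the same critical equation is globally well posed for large $\beta\mu$ and has a stable singularity for small $\beta\mu$. The number $\theta_0$ is very small, and we do not decide the range $\theta_0<\beta\mu<\frac14$.

2.) The set $\mathcal{O}$ contains trigonometric polynomials.
\end{remark}

\section{The constraint space and the envelope equations}\label{sec3}

Replacing $\y(x,t)$ by $2\pi\mu\,\y(2\pi x,4\pi^2\mu t)$, we may assume that $\mu=1$ and $\T^3=(\R/2\pi\Z)^3$. For $r=3$ the new Forchheimer coefficient is $\beta\mu$. We prove the theorem for every drag law of the form
\begin{equation}\label{split}
\N=\N_1+\N_2,\qquad\N_i(0)=0,\qquad|\N_1'(z)|\leq\Lambda,\qquad|\N_2'(z)|\leq\beta_*|z|^2,
\end{equation}
where $\Lambda$ is arbitrary and $\beta_*>0$ is a small absolute constant. The case $r=3$ then follows with $\theta_0=\beta_*/3$. If $r<3$, then \eqref{split} holds for any $\beta_*>0$: take for $\N_2$ the drag multiplied by a cutoff that vanishes on a large ball.

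Throughout, $m$ is a large integer, $\lambda=2m$ and $J=m-1$. The constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, are absolute. The constants $C_\lambda$ depend only on $\lambda$. The symbol $o(\cdot)$ refers to $\lambda\to\infty$, uniformly in all other quantities.

\subsection{Carriers}
Let $G$ be the group of the twelve matrices $\pm P$, where $P$ is a permutation matrix. Write $\tilde x=(x_1,x_3,x_2)$ and
\begin{equation*}
p_j=(j,1,0)\quad(0\leq j\leq J),\qquad q'=(J,1,-1),\qquad q=(m,1,-1).
\end{equation*}
The set $\mathcal{Q}$ of \emph{carriers} consists of the $G$-orbits of $e_1$ (type a), of $q$ and $q'$ (type b), and of $p_1,\dots,p_J$ (type c). Note that $p_0=e_2$ is of type a.

\begin{lemma}\label{triads}
Up to the action of $G$, multiplication by a power of $\lambda$ and rearrangement, the only relations $k=k'+k''$ in $\bigcup_{i\geq0}\lambda^i\mathcal{Q}$ are
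\begin{equation*}
p_j=e_1+p_{j-1}\quad(1\leq j\leq J),\qquad q'=p_J-e_3,\qquad q=e_1+q',\qquad\lambda e_1=q+\tilde q.
\end{equation*}
\end{lemma}

\begin{proof}
Every carrier has an entry $\pm1$, so the smallest power of $\lambda$ occurs at least twice. Entries of carriers have modulus at most $m$. So if the third power is larger, we get the last relation.

Now consider three carriers with sum zero. If one has type a, then adding $\pm e_i$ to $e_1,p_j,q',q$ gives exactly the first three relations. It remains to exclude four patterns. Recall that a carrier of type c has exactly two nonzero entries, of the same sign, and one of them has modulus one.

(ccc) Two of the carriers have the same sign. Their sum has three nonzero entries, or two entries of modulus at least $2$. So it is not of type c.

(bcc) We may suppose that $(s,1,-1)=k-k'$ with $s\geq J$ and $k,k'\geq0$ of type c. Then $k_1=J$ and $k_1'=0$. Hence $k_2'\geq1$ and $k_2\geq2$, which is impossible.

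(bbc), (bbb) If two carriers of type b have their large entries in different positions, their sum has two large entries. Otherwise the two remaining entries of the sum are $(0,0)$ or $\pm(2,-2)$. In neither case is the sum of type b or c.
\end{proof}

\subsection{Polarizations}
Put
\begin{equation*}
\nu=\tfrac12(|q|^2+|q'|^2)=(\tfrac14+o(1))\lambda^2,\qquad d=\tfrac12(|q|^2-|q'|^2)=m-\tfrac12.
\end{equation*}
We attach a unit vector $w_p\perp p$ to each carrier. Let $v=(0,1,1)/\sqrt2$. For $k=(s,1,-1)$ let $\tau_k=(-2,s,-s)/(\sqrt2|k|)$, a unit vector orthogonal to $k$ and $v$. With $\phi=\arcsin\lambda^{-9/2}$, set
\begin{gather*}
w_{e_1}=v,\qquad w_{q'}=\frac{v+\tau_{q'}}{\sqrt2},\qquad w_q=v\cos\phi+\tau_q\sin\phi,\\
w_{p_j}=(-1)^je_3\quad(1\leq j<J),\qquad w_{p_J}=(-1)^J\Big(e_3\cos\psi+\frac{(-1,J,0)}{|p_J|}\sin\psi\Big).
\end{gather*}
Extend this by $w_{gp}=gw_p$ for $g\in G$, and $w_{\lambda^ip}=w_p$. This is consistent, since among these representatives only $e_1$ and $p_1$ have nontrivial stabilizers, and these fix $v$ and $e_3$, respectively. The interaction coefficient is
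\begin{equation}\label{Gamma}
\Gamma(k,k')=-(w_k\cdot k')(w_{k'}\cdot w_{k+k'})-(w_{k'}\cdot k)(w_k\cdot w_{k+k'}).
\end{equation}
Since $w_k\perp k$, we have $|\Gamma(k,k')|\leq2|k+k'|$. Using $v\cdot q=v\cdot q'=0$, we compute
\begin{equation}\label{coef}
\begin{gathered}
\Gamma(e_1,q')=\frac{\cos\phi}{|q'|}=:\sigma_1,\qquad\Gamma(-e_1,q)=\frac{\sin\phi}{|q|}=:\sigma_2,\qquad\Gamma(q,-q')=-\sigma_1-\sigma_2,\\
\tfrac12\Gamma(q,\tilde q)=-\Gamma(\lambda e_1,-\tilde q)=\frac{\sqrt2\lambda\sin\phi\cos\phi}{|q|}=:\sigma_3.
\end{gathered}
\end{equation}
Thus
\begin{equation*}
\sigma:=\sqrt{\sigma_1\sigma_2}\asymp\lambda^{-13/4},\qquad\chi:=\lambda\sigma_3/\sigma\asymp\lambda^{-1/4}.
\end{equation*}
As $w_{q'}=e_2+O(1/m)$, we have $(-1)^J\Gamma(p_J,-e_3)=\frac m{\sqrt2}\sin\psi+O(1)$. By continuity we can fix $\psi=O(1/m)$ such that
\begin{equation}\label{seed}
\Gamma(p_J,-e_3)=\sigma_2e^{-\nu}.
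\end{equation}
Finally, $\Gamma(e_1,p_{j-1})$ equals $1$ for $j=1$, $1/\sqrt2$ for $1<j<J$, and $\cos\psi/\sqrt2$ for $j=J$. In particular $\kappa_j:=\Gamma(e_1,p_{j-1})/\sigma\in[1,\lambda^5]$.

\subsection{The constraint space}
Let $N_n=\lambda^n$, $E_n=N_n^{-1/4}$ and $\ell_n=\lfloor N_n^{5/6}\rfloor$ for $n\geq n_*$, where $n_*$ will be large depending on $\lambda$. Let $Q_n$, $Q_n^+$ and $Q_n^-$ be the sets of $\xi\in\Z^3$ with $|\xi|_\infty$ at most $\ell_n$, $\lambda^5\ell_n$ and $\lambda^{-10}\ell_n$, respectively. With $V_n=\#Q_n$,
\begin{equation*}
V_n\asymp N_n^{5/2},\qquad\#Q_n^-\asymp\lambda^{-30}V_n.
\end{equation*}
For a carrier $p$ of type a, b or c, let $Q_{n,p}$ be $Q_n$, $Q_n^+$ or $Q_n^-$, respectively. The $n$-th \emph{level} is $\Sigma_n=\bigcup_{p\in\mathcal{Q}}(N_np+Q_{n,p})$, and $\Sigma=\bigcup_{n\geq n_*}\Sigma_n$. All these cubes are disjoint, and $N_n/2\leq|k|\leq N_{n+1}$ on $\Sigma_n$. For $k\in N_np+Q_{n,p}$, let $w_k$ be the normalized orthogonal projection of $w_p$ onto $k^\perp$. Then $w_{gk}=gw_k$ and $|w_k-w_p|\leq C_\lambda N_n^{-1/6}$. Define
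\begin{equation}\label{K}
\K=\Big\{\sum_{k\in\Sigma}u_kw_k\sin(k\cdot x):\ u\in\ell^2(\Sigma;\R),\ u_{gk}=u_k\text{ for all }g\in G\Big\}.
\end{equation}
The sums of $w_k\sin(k\cdot x)$ over the $G$-orbits are orthogonal eigenfunctions of $\A$, and they span $\K$.

For $\y\in\K$ we have $\hat\y(k)=-iu_kw_k$. Both nonlinear terms preserve the symmetry $\y(gx)=g\y(x)$. Hence \eqref{eq} reads
\begin{equation}\label{modes}
\partial_tu_k+|k|^2u_k=\frac12\sum_{k'+k''=k}\Gamma(k',k'')u_{k'}u_{k''}-iw_k\cdot\widehat{\N(\y)}(k),\qquad k\in\Sigma.
\end{equation}
Let $\mathrm{P}_n$ be the Fourier projection onto $\Sigma_n$. We write $\y_n=\mathrm{P}_n\y$, $\y_{\leq n}=\sum_{i\leq n}\y_i$ and $\|\y_n\|_{\mathrm w}=\sum_{k\in\Sigma_n}|u_k|$. Then
\begin{equation}\label{bern}
\|\y_n\|_{L^\infty}\leq\|\y_n\|_{\mathrm w}\leq\lambda^CN_n^{5/4}\|\y_n\|_\H.
\end{equation}

\subsection{Envelopes}
At level $n$ we use the time $s=N_n^2t$, and a dot denotes $\partial_s$. Quantities from different levels are always evaluated at the same physical time $t$. For $0\leq t\leq T$ we have $0\leq s\leq S:=N_n^2T$, and we put
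\begin{equation*}
[h]_s=\sup_{[0,s]}h+\int_0^sh,\qquad[h]=[h]_S.
\end{equation*}
We often use that $h\geq0$, $h(0)=0$ and $\dot h+h\leq h_1$ imply $[h]_s\leq2\int_0^s|h_1|$. For scalar functions on $\T^3$, the norms at level $n$ are
\begin{equation*}
\|h\|=V_n^{1/2}\|h\|_{L^2},\qquad\|h\|_\sharp=V_n\|\hat h\|_{\ell^\infty}.
\end{equation*}
They satisfy
\begin{equation}\label{norms}
\begin{gathered}
\|h_1h_2\|_\sharp\leq\min\big\{\|h_1\|\|h_2\|,\ \|h_1\|_\sharp\|\hat h_2\|_{\ell^1}\big\},\\
\|h\|_{L^\infty}\leq\|\hat h\|_{\ell^1}\leq\|h\|\leq\|h\|_\sharp\quad\text{if }\operatorname{supp}\hat h\subset Q_n,\\
\|\hat h\|_{\ell^1}\leq C\lambda^{-15}\|h\|\quad\text{and}\quad\|h\|\leq C\lambda^{-15}\|h\|_\sharp\quad\text{if }\operatorname{supp}\hat h\subset Q_n^-.
\end{gathered}
\end{equation}
Let $\pi_n,\pi_n^\pm$ be the Fourier projections onto $Q_n,Q_n^\pm$, and let $\Theta_n(x)=V_n^{-1}\sum_{\xi\in Q_n}e^{i\xi\cdot x}$.

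Set $U_{n,p}(x)=\sum_{\xi\in Q_{n,p}}u_{N_np+\xi}e^{i\xi\cdot x}$. Then $U_{n,gp}=U_{n,p}\circ g^{-1}$, and in particular $U_{n,-p}=\overline{U_{n,p}}$. So level $n$ is determined by its \emph{true envelopes}
\begin{equation}\label{true}
N_n^{-1}\big(\sigma U_{n,e_1},\ \sigma U_{n,q},\ \sigma_1U_{n,q'},\ \sigma U_{n,p_1},\dots,\sigma U_{n,p_J}\big).
\end{equation}
Suppose that in \eqref{modes} we drop the drag, keep only the interactions of Lemma \ref{triads}, and replace $|k|^2$ and $\Gamma$ by their values at the centres of the cubes. By \eqref{coef} and \eqref{seed}, we obtain the following system for unknowns $(a,b,b',c_1,\dots,c_J)$ standing in place of \eqref{true}. We omit the index $n$ where possible.
\begin{align}
\dot a+a&=F_n-\Big(1+\frac{\sigma_2}{\sigma_1}\Big)\pi_n\big(b\overline{b'}+\tilde b\,\overline{\tilde b'}\big)+\pi_n\sum_{j=0}^J\{c_j,c_{j+1}\},\label{ea}\\
\dot c_j+|p_j|^2c_j&=\pi_n^-\big(\kappa_jac_{j-1}+\{a,c_{j+1}\}\big),\qquad1\leq j\leq J,\label{ec}\\
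\dot b+(\nu+d)b&=\pi_n^+\big(ab'-\chi a_{n+1}\overline{\tilde b}\big),\label{eb}\\
\dot b'+(\nu-d)b'&=\pi_n^+\big(\overline ab+e^{-\nu}\overline{a^{(3)}}c_J\big).\label{eb'}
\end{align}
Here
\begin{equation}\label{F}
F_n=2\chi\lambda^{-4}\pi_n(b_{n-1}\tilde b_{n-1}),\qquad F_{n_*}=0.
\end{equation}
Further, $\tilde b(x)=b(\tilde x)$, the function $a^{(i)}$ is $a$ with $x_1$ and $x_i$ exchanged, $c_0=a^{(2)}$ and $c_{J+1}=b'$. Each symbol $\{h_1,h_2\}$ denotes a fixed sum of at most two terms $\kappa(h_1\circ g_1)(h_2\circ g_2)$, with $g_i\in G$ and real $|\kappa|\leq\lambda^5$. We write $\bb=(b,b')$ with the Euclidean norm, and $\cc=(c_1,\dots,c_J)$ with the sum of the norms of its components.

Fix a starting level $n_0\geq n_*$. Let $\y^\circ\in\K$ be the trigonometric polynomial whose true envelopes all vanish, except that the first one at level $n_0$ equals $5\nu\Theta_{n_0}$. Then $\|\y^\circ\|_\H\leq C_\lambda E_{n_0}$.

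Let $\y$ be the strong solution with datum $\y_0$ close to $\y^\circ$. From now on $(a_n,\bb_n,\cc_n)$ denote its \emph{corrected envelopes}, defined as follows. Evaluate the right-hand sides of \eqref{ea}-\eqref{eb'} at the true envelopes of $\y$, and solve the resulting linear equations with the envelopes of $\y^\circ$ as initial data. The corrected envelopes are $C^1$ in time and have real Fourier coefficients. Let $\rho_n$ be the difference between the true and the corrected envelopes. Our bootstrap assumption on $[0,T]$ is that, for all $n\geq n_*$,
\begin{equation}\label{boot}
[\|a_n\|_\sharp]\leq20\nu,\qquad\sup_{[0,S]}\|\bb_n\|+\nu\int_0^S\|\bb_n\|\d s\leq\lambda^{19/10},\qquad[\|\cc_n\|]\leq1,\qquad[\|\rho_n\|]\leq1.
\end{equation}
It implies
\begin{equation}\label{levels}
[\|\y_n\|_\H]\leq\lambda^CE_n,\qquad[\|\y_n\|_{\mathrm w}]\leq\lambda^CN_n.
\end{equation}

\begin{proposition}\label{reduction}
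Let $\varepsilon=e^{-\lambda^3}$. One can choose $n_*$ and $\beta_*$, depending only on $\lambda$, so that the following holds. Assume \eqref{split}, let $n_0$ be large depending on $\lambda$ and $\Lambda$, and let $\y_0\in\K\cap\D(\A)$ be close enough to $\y^\circ$ in $\V$. Suppose that $T<\min\{T_*,N_{n_0}^{-2}\}$ and that \eqref{boot} holds. Then $[\|\rho_n\|]\leq\varepsilon$ for all $n$. Moreover, the corrected envelopes satisfy \eqref{ea}-\eqref{F} with $\pi_n^+$ deleted and with remainders $e_a,e_{\cc},e_{\bb}$ added to the right-hand sides, where
\begin{equation}\label{rem}
[\|e_a\|_\sharp]+[\|e_{\cc}\|_\sharp]+[\|e_{\bb}\|]\leq\varepsilon.
\end{equation}
\end{proposition}

\begin{proof}
Let $\varepsilon_1>0$ be a number to be chosen in terms of $\lambda$. We first show that the terms of \eqref{modes} that were discarded at level $n$ can be made at most $\varepsilon_1E_n$ in $L^1(0,T;\ell^2(\Sigma_n))$.

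\medskip\noindent
\textbf{Step I:} \textsl{The quadratic and viscous terms.} In a triple $k=k'+k''$ of elements of $\Sigma$, the two highest levels differ by at most one. Let $L$ be a large integer, and call the triple \emph{near} if all its levels differ by at most $L$. By \eqref{levels}, inputs from the levels $i\leq j$ contribute to level $n$ at most
\begin{equation}\label{quad}
C_\lambda N_n\int_0^T\|\y_i\|_{\mathrm w}\|\y_j\|_\H\d t\leq C_\lambda N_nN_iN_j^{-2}E_j.
\end{equation}
If the triple is not near, then either $n+L\leq i\leq j\leq i+1$, or $i\leq n-L$ and $|j-n|\leq1$. The sum of \eqref{quad} over these cases is at most $C_\lambda\lambda^{-L}E_n$.

Take $n_*$ so large that $3\lambda^5\ell_{n+L}<N_n$ for $n\geq n_*$. In a near triple with lowest level $n$, the centres of the three cubes lie in $N_n\Z^3$. They therefore satisfy the same relation as the triple, which is one of those in Lemma \ref{triads}. Replacing $\Gamma$ and $|k|^2$ by their central values changes them by at most $C_\lambda N_n^{5/6}$ and $C_\lambda N_n^{11/6}$. By \eqref{levels}, the resulting error is at most $C_\lambda N_n^{-1/6}E_n$. We choose $L$ first and then $n_*$.

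\medskip\noindent
\textbf{Step II:} \textsl{The drag.} We may assume $\|\y_0\|_\H\leq C_\lambda E_{n_0}$. By the energy inequality and $\|\mathrm{P}_nh\|_{L^2}\leq2N_n^{-1}\|\nabla h\|_{L^2}$,
\begin{equation*}
\int_0^T\|\mathrm{P}_n\N_1(\y)\|_{L^2}\d t\leq C\Lambda\min\{T,N_n^{-1}T^{1/2}\}\|\y_0\|_\H\leq C_\lambda\Lambda N_{n_0}^{-2}E_n.
\end{equation*}
Next, \eqref{levels} gives $\|\y_{\leq i}\|_{L^3(0,T;L^\infty)}\leq C_\lambda N_i^{1/3}$ and $\|\y_i\|_{L^3(0,T;\H)}\leq C_\lambda N_i^{-2/3}E_i$. Write
\begin{equation*}
\N_2(\y)=\N_2(\y_{\leq n})+\sum_{i>n}\big(\N_2(\y_{\leq i})-\N_2(\y_{\leq i-1})\big).
\end{equation*}
We estimate the first term through its gradient, and the others by the mean value theorem. Since $N_i^{1/3}E_i=N_i^{1/12}$ increases geometrically, H\"older's inequality yields
\begin{equation*}
\int_0^T\|\mathrm{P}_n\N_2(\y)\|_{L^2}\d t\leq C_\lambda\beta_*\Big(N_n^{-1/3}\sum_{i\leq n}N_i^{1/3}E_i+\sum_{i>n}E_i\Big)\leq C_\lambda\beta_*E_n.
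\end{equation*}
Taking $\beta_*$ small and $n_0$ large proves the claim made at the start.

\medskip\noindent
\textbf{Step III:} \textsl{The remainders.} If $\y_0$ is close enough to $\y^\circ$ in $\V$, then $\|\mathrm{P}_n(\y_0-\y^\circ)\|_\H\leq\varepsilon_1E_n$ for all $n$. Each component of $\rho_n$ solves a linear equation with damping at least one, forced by the discarded terms. Hence $[\|\rho_n\|]\leq C_\lambda\varepsilon_1$. The right-hand sides of \eqref{ea}-\eqref{eb'} are quadratic and involve only adjacent levels. By \eqref{norms} and \eqref{boot}, evaluating them at the corrected instead of the true envelopes changes them by at most $C_\lambda\varepsilon_1$ in the norms of \eqref{rem}.

It remains to delete $\pi_n^+$. Let $\vartheta_i(s)$ be the norm $\|\cdot\|$ of the part of $\bb$ with frequencies $|\xi|_\infty>i\ell_{n+1}$. Let $h=\|a\|_{L^\infty}+\chi\|a_{n+1}\|_{L^\infty}$, so that $[h]\leq C\nu$. The spectra of $a$, $a_{n+1}$ and $\overline{a^{(3)}}c_J$ lie in $Q_{n+1}$. Hence $\vartheta_{i+1}(s)\leq\int_0^sh\vartheta_i+C_\lambda\varepsilon_1$ for $i\geq1$. As $\vartheta_1\leq\lambda^2$, iteration gives
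\begin{equation*}
\vartheta_{i+1}\leq\lambda^2\frac{(C\nu)^i}{i!}+C_\lambda\varepsilon_1.
\end{equation*}
Since $\lambda^5\ell_n\geq\lambda^4\ell_{n+1}$, the terms removed by $\pi_n^+$ have norm at most $h\vartheta_{\lambda^4-1}\leq h(e^{-\lambda^4}+C_\lambda\varepsilon_1)$. We now take $\varepsilon_1$ small enough.
\end{proof}

\section{Analysis of the cascade}\label{sec4}

In this section we work under the assumptions of Proposition \ref{reduction}, and $F_n$ is formed from the corrected envelopes. Put
\begin{equation*}
\eta=\lambda^{-1/7},\qquad\zeta=\exp(-\lambda^{3/2}),\qquad f_n=V_n\widehat{F_n}(0)\in\R.
\end{equation*}
The \emph{activation time} $t_n$ is the first $t\leq T$ at which $f_n=\zeta$. If there is none, $t_n=\infty$. At level $n$ we write $s_0=N_n^2t_n$. The induction hypothesis is
\begin{equation}\tag{$\mathrm{H}_n$}
\begin{gathered}
{[\|F_n\|_\sharp]}_{\min\{s_0,S\}}\leq\lambda\zeta,\qquad t_n=\infty\ \text{ if }n\leq n_0,\\
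\|F_n-f_n\Theta_n\|_\sharp\leq\eta f_n\quad\text{and}\quad f_n\leq\dot f_n\leq2f_n\qquad\text{for }s_0\leq s\leq S.
\end{gathered}
\end{equation}
Given $(\mathrm{H}_n)$, we define a reference amplitude $\gamma=\gamma_n$. For $n=n_0$ let $\gamma(s)=5\nu e^{-s}$; in this case $S\leq1$, so $\gamma\geq\frac95\nu$. For $n\neq n_0$ let
\begin{equation*}
\gamma=0\ \text{ for }s<s_0,\qquad\gamma(s_0)=\zeta/2,\qquad\dot\gamma+\gamma=f_n\ \text{ for }s\geq s_0.
\end{equation*}
The ratio $z=f_n/\gamma$ solves $\dot z=z(\dot f_n/f_n+1-z)$ and starts at $2$. So it stays in $[2,3]$, that is,
\begin{equation}\label{growth}
\gamma\leq\dot\gamma\leq2\gamma\quad\text{and}\quad f_n\leq3\gamma\qquad\text{for }s\geq s_0.
\end{equation}
In all cases $[\gamma]_s\leq C\gamma(s)$.

\begin{proposition}\label{cascade}
If $\lambda$ is larger than an absolute constant, then $(\mathrm{H}_n)$ holds for all $n\geq n_*$. Moreover:
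\begin{enumerate}
\item[(i)] $\gamma_n\leq5\nu$ and $\|a_n-\gamma_n\Theta_n\|_\sharp\leq C\eta\gamma_n+C\lambda\zeta$;
\item[(ii)] $\gamma_n\geq3\nu$ for $t_{n+1}\leq t\leq T$;
\item[(iii)] if $\gamma_n\equiv0$, then $\|a_n\|+\|\bb_n\|+\|\cc_n\|\leq C\lambda\zeta$;
\item[(iv)] $T\leq\frac12N_{n_0}^{-2}$;
\item[(v)] \eqref{boot} holds with all right-hand sides multiplied by $\frac34$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $F_{n_*}=0$, $(\mathrm{H}_{n_*})$ is true. We assume $(\mathrm{H}_n)$ and analyse level $n$, dropping its index. Note that \eqref{boot} gives
\begin{equation}\label{next}
\|a_{n+1}\|_{L^\infty}\leq20\nu,\qquad\int_0^S\|a_{n+1}\|_{L^\infty}\d s\leq\frac{20\nu}{\lambda^2}\leq C,\qquad\int_0^S\|\bb\|^2\d s\leq C\lambda^{-1/5}\nu.
\end{equation}

\medskip\noindent
\textbf{Step I:} \textsl{The shape of $a$ and an upper bound for $\bb$.} By \eqref{norms}, the terms on the right of \eqref{ec} that contain one of $c_1,\dots,c_J$ have total $\sharp$-norm at most $C\lambda^{-23}\|\cc\|_\sharp$. Since $|p_j|^2\geq2$, they can be absorbed:
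\begin{equation}\label{cdiff}
\partial_s\|\cc\|_\sharp+\|\cc\|_\sharp\leq C\lambda^5\|a\|(\|a\|+\|b'\|)+\|e_{\cc}\|_\sharp.
\end{equation}
Consequently,
\begin{equation}\label{cbound}
[\|\cc\|_\sharp]_s\leq C\lambda^7[\|a\|_\sharp]_s+2\varepsilon,\qquad[\|\cc\|]_s\leq C\lambda^{-8}[\|a\|_\sharp]_s+\varepsilon.
\end{equation}
The last sum in \eqref{ea} has $\sharp$-norm at most $C\lambda^7\|\cc\|$. Put $\Delta=\|a-\gamma\Theta\|_\sharp$. From \eqref{ea}, $(\mathrm{H}_n)$, \eqref{growth} and \eqref{cbound},
\begin{equation*}
[\Delta]_s\leq C\lambda\zeta+C\eta\gamma(s)+C\int_0^s\|\bb\|^2+C\lambda^{-1}[\gamma+\Delta]_s.
\end{equation*}
Absorbing the last term, we get
\begin{equation}\label{Delta}
[\Delta]_s\leq C\lambda\zeta+C\eta\gamma(s)+C\int_0^s\|\bb\|^2.
\end{equation}
Since $\gamma\leq20\nu+\Delta$, it follows from \eqref{next} that
\begin{equation}\label{rough}
\gamma\leq C\nu,\qquad[\Delta]=o(\nu).
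\end{equation}
In particular, the interval on which $\gamma\geq\nu/2$ has length at most $C$. Define
\begin{equation*}
I(s)=\int_0^s(\gamma-\nu)_+.
\end{equation*}
Equations \eqref{eb}-\eqref{eb'} imply
\begin{equation*}
\partial_s\|\bb\|\leq\big(\gamma-\nu+d+\Delta+\chi\|a_{n+1}\|_{L^\infty}\big)\|\bb\|+e^{-\nu}\|a\|+\|e_{\bb}\|.
\end{equation*}
We have $\gamma-\nu+d\leq(\gamma-\nu)_++(d+1)\mathbf{1}_{\{\gamma\geq\nu/2\}}-1$ and $\bb(0)=0$. Gronwall's inequality gives
\begin{equation}\label{bupper}
[\|\bb\|]_s\leq\exp\big(I(s)-\nu+o(\nu)\big).
\end{equation}
If $I(s)\leq\nu/2$, the integral in \eqref{Delta} is therefore at most $\zeta$. If $I(s)>\nu/2$, then $\gamma(s)\geq\nu$, and the integral is at most $C\eta\gamma(s)$ by \eqref{next}. Thus, for all $s$,
\begin{equation}\label{shape}
[\Delta]_s\leq C\eta\gamma(s)+C\lambda\zeta.
\end{equation}
This proves the second half of (i) and, with \eqref{cbound} and \eqref{bupper}, also (iii).

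On the interval where $I\leq\nu/2$, \eqref{bupper} shows that $[\|F_{n+1}\|_\sharp]\leq e^{-\nu/2}$ in the norm and time of level $n+1$. So if $I(S)<\nu/2$, then $t_{n+1}=\infty$ and $(\mathrm{H}_{n+1})$ holds. This includes all $n<n_0$, for which $\gamma\equiv0$.

In Steps II-V we assume $I(S)\geq\nu/2$. We define $s_1\leq s_2<s_3<s_4\leq S$ by
\begin{equation*}
\gamma(s_1)=\lambda^2\zeta,\qquad\gamma(s_2)=\nu/2,\qquad I(s_3)=\nu/4,\qquad I(s_4)=\nu/2,
\end{equation*}
except that $s_1=s_2=0$ when $n=n_0$. By \eqref{rough}, $S-s_2\leq C$, $s_3-s_2\geq c$ and $s_4-s_3\geq c$. By \eqref{shape},
\begin{equation}\label{flat}
\hat a(s,\xi)=(1+O(\eta))\gamma(s)/V\qquad\text{for }\xi\in Q,\ s\geq s_1.
\end{equation}

\medskip\noindent
\textbf{Step II:} \textsl{The ladder delivers a positive seed.} For $s\geq s_1$, let $\cc^\circ$ solve \eqref{ec} with $\cc^\circ(s_1)=0$, with the same $a$ and $c_0$, with no remainder, and with $c_{J+1}$ replaced by zero. By \eqref{cbound} and \eqref{shape}, $\|\cc(s_1)\|_\sharp\leq C\lambda^9\zeta$. (For $n=n_0$, $\cc(s_1)=0$.) We estimate $\cc-\cc^\circ$ as in \eqref{cdiff} and use \eqref{bupper} for $b'$. This gives
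\begin{equation}\label{cerr}
\|\cc-\cc^\circ\|_\sharp\leq\lambda^{10}\zeta\qquad\text{on }[s_1,s_3].
\end{equation}
Let $\mm_j=\sum_\xi\hat c_j^\circ(\xi)$ for $1\leq j\leq J$, and $\mm_0=\gamma$. We claim that
\begin{equation}\label{cone}
\hat c_j^\circ\geq0,\qquad\mm_j\leq\lambda^{-6}\mm_{j-1}\qquad(1\leq j\leq J).
\end{equation}
At any state satisfying \eqref{cone}, it follows from \eqref{flat} that the Fourier coefficient of $\kappa_jac^\circ_{j-1}$ at $\xi\in Q^-$ is $(1+o(1))\kappa_j\gamma\mm_{j-1}/V$. That of $\{a,c^\circ_{j+1}\}$ is $O(\lambda^{-7}\gamma\mm_{j-1}/V)$. Hence $(\partial_s+|p_j|^2)\hat c_j^\circ\geq0$, and summation over $Q^-$ gives
\begin{equation}\label{mass}
c\lambda^{-30}\gamma\mm_{j-1}\leq\dot\mm_j+|p_j|^2\mm_j\leq C\lambda^{-23}\mm_{j-1}.
\end{equation}
Also $\dot\mm_0+|p_0|^2\mm_0\geq0$. So on the face $\mm_j=\lambda^{-6}\mm_{j-1}$,
\begin{equation*}
\partial_s(\lambda^{-6}\mm_{j-1}-\mm_j)\geq\big(\lambda^{-6}(|p_j|^2-|p_{j-1}|^2)-C\lambda^{-23}\big)\mm_{j-1}\geq0.
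\end{equation*}
The conditions \eqref{cone} define a fixed convex polyhedron for $\cc^\circ/\gamma$, and on none of its faces does the vector field point outwards. The polyhedron is therefore invariant, which proves the claim. Integrating the lower bounds in \eqref{mass} successively over an interval of length $1/\lambda$, we obtain
\begin{equation}\label{seedlow}
\mm_J(s)\geq e^{-\lambda}\lambda^{-31J}/J!\geq e^{-C\lambda\log\lambda}\qquad\text{for }s\geq s_2+1/\lambda.
\end{equation}

\medskip\noindent
\textbf{Step III:} \textsl{The pointwise amplifier.} Let $\gg(s)=a(s,0)$. On $[s_2,S]$ we have $\gg=(1+O(\eta))\gamma\asymp\nu$. Identify $\T^3$ with $[-\pi,\pi]^3$ and set
\begin{equation*}
\varpi(x)=\min\{1,\ell^2|x|^2\},\qquad\Omega=\{x:\ell|x|\leq\lambda^{-1}\log\lambda\}.
\end{equation*}
The normalized Dirichlet kernel $\Theta$ is real and satisfies $|\Theta|\leq1-c\varpi$. By \eqref{flat}, $a-\frac\gamma2\Theta$ has nonnegative coefficients. Hence, for $s\geq s_2$,
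\begin{equation}\label{apoint}
|a|\leq\gg-c\nu\varpi,\qquad\Re a\geq\gg-C\nu\ell^2|x|^2,\qquad|\Im a|\leq C\eta\nu\ell|x|.
\end{equation}
In particular, $\Im a=o(\lambda)$ on $\Omega$. For $s_2\leq s'\leq s$, let $M(s,s',x)$ be the propagator of the system with matrix
\begin{equation*}
\begin{pmatrix}-\nu-d&a\\\overline a&-\nu+d\end{pmatrix},\qquad\text{and let}\qquad\E(s,s')=\exp\int_{s'}^s(\gg-\nu).
\end{equation*}
The matrix is Hermitian. Since $d^2\leq C\nu$, its largest eigenvalue satisfies
\begin{equation}\label{eig}
-\nu+\sqrt{|a|^2+d^2}\leq\gg-\nu-c\nu\varpi+C.
\end{equation}
Therefore
\begin{equation}\label{Mupper}
|M(s,s',x)|\leq C\E(s,s')e^{-c\nu\varpi(x)(s-s')}.
\end{equation}

Now let $x\in\Omega$. Write $e^{\nu(s-s')}M(s,s',x)(0,1)^{\mathsf T}=(z_1,z_2)^{\mathsf T}$, $z_\pm=z_2\pm z_1$ and $\omega=d+i\Im a$. Then $\dot z_+=(\Re a)z_++\omega z_-$ and $\dot z_-=-(\Re a)z_-+\overline\omega z_+$. So $z=z_-/z_+$ satisfies
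\begin{equation*}
\dot z=-2(\Re a)z+\overline\omega-\omega z^2,\qquad z(s')=1,\qquad\partial_s\log z_+=\Re a+\omega z.
\end{equation*}
As $\Re a\geq c\nu$ and $|\omega|\leq\lambda$, the function $z$ stays bounded, $z_+$ does not vanish, and $|z|\leq e^{-c\nu(s-s')}+C/\lambda$. Next,
\begin{equation*}
\partial_s\Im z=-2(\Re a+d\Re z)\Im z-(1+\Re(z^2))\Im a,\qquad\Im z(s')=0,
\end{equation*}
so $\Im z=o(1/\lambda)$. Since $s-s'\leq C$, we get $\int_{s'}^s|\omega z|\leq C$ and $\int_{s'}^s|\Im(\omega z)|=o(1)$. We conclude that, for $s'\leq s_3$, $s\geq s_4$ and $x\in\Omega$,
\begin{equation}\label{Mlower}
M(s,s',x)\binom01=W_0\binom{1+o(1)}{1+o(1)},\qquad W_0:=\tfrac12e^{-\nu(s-s')}|z_+|\geq c\,\E(s,s')e^{-C\nu\varpi(x)}.
\end{equation}

\medskip\noindent
\textbf{Step IV:} \textsl{Concentration of $\bb$.} Let $s\geq s_4$, and define
\begin{equation*}
Z=e^{-\nu}\int_{s_2}^{s_3}\E(s,s')\gg(s')\mm_J(s')\d s',\qquad\E^*=\max_{s_2\leq s'\leq s_3}\E(s,s').
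\end{equation*}
By \eqref{rough}, $\log\E(s,s')=\int_{s'}^s(\gamma-\nu)+o(\nu)$. Also, $\log\E$ is $C\nu$-Lipschitz in $s'$. We apply \eqref{seedlow} on an interval of length $1/\lambda$ within distance $2/\lambda$ of the maximum point, and find
\begin{equation}\label{Z}
Z\geq e^{-\nu-C\lambda\log\lambda}\E^*,\qquad\log\E^*=I(s)+o(\nu).
\end{equation}
Let $\bb^1$ solve \eqref{eb}-\eqref{eb'} without $\pi^+$ or remainder, with $\bb^1(s_2)=0$ and with $c_J$ replaced by $\mathbf{1}_{[s_2,s_3]}c_J^\circ$. Let $\bb^0$ be the solution of the same problem with $\chi=0$. The term containing $\chi$ couples only the points $x$ and $\tilde x$, and $\varpi(\tilde x)=\varpi(x)$. By \eqref{eig}, \eqref{next} and Gronwall's inequality, the propagator for this pair of points obeys the bound \eqref{Mupper}, and it differs from the one with $\chi=0$ by at most $C\chi$ times that bound.

The source satisfies $|a^{(3)}c_J^\circ|\leq\gg\mm_J$ and $\|a^{(3)}c_J^\circ\|\leq C\gg\mm_J$. Since $s-s_3\geq c$, we obtain
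\begin{equation*}
|\bb^0|+\chi^{-1}|\bb^1-\bb^0|\leq CZe^{-c\nu\varpi},\qquad\|\mathbf{1}_{\Omega^c}\bb^1\|\leq CZe^{-c\log^2\lambda}.
\end{equation*}
On $\Omega$ we have $\overline{a^{(3)}}c_J^\circ=(1+o(1))\gg\mm_J$, because both factors have nonnegative coefficients supported in $Q$. So by \eqref{Mlower} both components of $\bb^0$ equal $(1+o(1))W$ on $\Omega$, for a positive function $W$ with
\begin{equation}\label{W}
cZe^{-C\nu\ell^2|x|^2}\leq W(x)\leq CZe^{-c\nu\ell^2|x|^2}.
\end{equation}
Extend $W$ by zero outside $\Omega$. Then $\|W\|^2\asymp V\int W\widetilde W\asymp\lambda^{-3}Z^2$.

By Duhamel's formula, $\|\bb-\bb^1\|$ is bounded by the sum of four contributions.
\begin{itemize}
\item The value $\bb(s_2)$ vanishes if $n=n_0$. Otherwise its norm is at most $e^{-\nu+o(\nu)}$ by \eqref{bupper}. Moreover $\E(s,s_2)\leq e^{-c\nu}\E^*$, because by \eqref{growth} the integral of $\nu-\gamma$ over $\{\nu/2\leq\gamma\leq\nu\}$ is at least $c\nu$. So this term contributes at most $e^{-\nu-c\nu}\E^*$.
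\item The difference $c_J-c_J^\circ$ on $[s_2,s_3]$ contributes at most $\lambda^C\zeta e^{-\nu}\E^*$, by \eqref{cerr}.
\item The source at times $s'>s_3$ contributes at most $e^{-\nu-c\nu}\E^*$, since there $\E(s,s')\leq e^{-\nu/5}\E^*$.
\item The remainder $e_{\bb}$ contributes at most $\varepsilon e^{C\nu}$.
\end{itemize}
By \eqref{Z} and the choice of $\zeta$ and $\varepsilon$, each is $o(\lambda^{-10}Z)$. Altogether, for $s\geq s_4$,
\begin{equation}\label{conc}
\|\bb-(W,W)\|=o(\|W\|),\qquad\|\mathbf{1}_{\Omega^c}\bb\|\leq\lambda^{-1}\|W\|,\qquad V\int b\tilde b\d x\asymp\|\bb\|^2.
\end{equation}
Combining this with \eqref{Z} and \eqref{bupper}, we also get
\begin{equation}\label{logb}
\log\|\bb(s)\|=I(s)-\nu+o(\nu)\qquad\text{for }s\geq s_4.
\end{equation}

\medskip\noindent
\textbf{Step V:} \textsl{Proof of $(\mathrm{H}_{n+1})$.} Let $s\geq s_4$. By \eqref{F} and \eqref{conc},
\begin{equation}\label{fnext}
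f_{n+1}=2\chi\lambda^{-4}V_{n+1}\int b\tilde b\d x\asymp\lambda^{-7/4}\|\bb\|^2.
\end{equation}
For $\xi\in Q_{n+1}$ and $x\in\Omega$ we have $|\xi\cdot x|\leq C\lambda^{-1/6}\log\lambda=o(\eta)$. By \eqref{conc}, $\int|b\tilde b||e^{-i\xi\cdot x}-1|\d x\leq\eta\int b\tilde b\d x$. This is the required bound $\|F_{n+1}-f_{n+1}\Theta_{n+1}\|_\sharp\leq\eta f_{n+1}$.

On $\Omega$ we have $a=\gamma+o(\nu)$. Further, $d+\chi\|a_{n+1}\|_{L^\infty}=o(\nu)$, and $\|e_{\bb}\|\leq\varepsilon\leq\|\bb\|$ by \eqref{logb}. So \eqref{eb} and \eqref{conc} give $\|\dot b-(\gamma-\nu)b\|=o(\nu)\|\bb\|$. Put $R=\gamma/\nu$. Differentiating \eqref{fnext}, we find that the logarithmic derivative of $f_{n+1}$ in the time of level $n+1$ is
\begin{equation}\label{logder}
\lambda^{-2}\,\frac{\partial_sf_{n+1}}{f_{n+1}}=\frac{2(\gamma-\nu)+o(\nu)}{\lambda^2}=\frac{R-1}2+o(1).
\end{equation}
Let $\Upsilon(R)=R-1-\log R$, which increases for $R\geq1$. By \eqref{growth} if $n\neq n_0$, and by direct integration if $n=n_0$,
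\begin{equation}\label{IR}
\tfrac12\Upsilon(R)\leq\frac I\nu\leq\Upsilon(R)\quad(n\neq n_0),\qquad\frac I\nu=\Upsilon(5)-\Upsilon(R)\quad(n=n_0).
\end{equation}
We shall use the numerical bounds
\begin{equation*}
\Upsilon(2)<\tfrac12,\qquad\Upsilon(3.1)<1,\qquad\Upsilon(4.6)>2,\qquad2<\Upsilon(5)<3.
\end{equation*}
In both cases $R\geq9/5$ on $[s_4,S]$, so the quantity \eqref{logder} is at least $1/3$ there. Hence the interval between $s_4$ and the activation of level $n+1$ (or $S$, if that comes first) contributes at most $C\zeta$ to $[\|F_{n+1}\|_\sharp]$. With Step I, this gives the first bound in $(\mathrm{H}_{n+1})$.

After activation $f_{n+1}\geq\zeta$, so $\zeta\leq\|\bb\|^2\leq\lambda^4$ by \eqref{fnext} and \eqref{boot}. Then \eqref{logb} gives $I=(1+o(1))\nu$, and \eqref{IR} gives $1-o(1)\leq\Upsilon(R)\leq2+o(1)$. Thus
\begin{equation*}
3.1\leq R\leq4.6\qquad\text{for }t_{n+1}\leq t\leq T.
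\end{equation*}
The quantity \eqref{logder} therefore lies in $[1,2]$. This proves $(\mathrm{H}_{n+1})$ and (ii), and completes the induction.

\medskip\noindent
\textbf{Step VI:} \textsl{The remaining assertions.} At every level $I(S)\leq(1+o(1))\nu$, by \eqref{logb} and \eqref{boot}. By \eqref{IR}, this gives $\gamma\leq4.6\nu$ when $n\neq n_0$, so (i) holds. When $n=n_0$ it gives $5e^{-S}\geq3.1$, so $S<\frac12$, which is (iv).

Now $[\gamma]\leq10\nu$, so $[\|a\|_\sharp]\leq11\nu$ by \eqref{rough}, and $[\|\cc\|]\leq C\lambda^{-6}$ by \eqref{cbound}. Up to $s_4$, the size of $\bb$ is controlled by \eqref{bupper}. After $s_4$, \eqref{growth} and (i) at level $n+1$ give $f_{n+1}\leq15\nu$, while $\partial_sf_{n+1}\geq c\nu f_{n+1}$. By \eqref{fnext},
\begin{equation*}
\sup_{[0,S]}\|\bb\|+\nu\int_0^S\|\bb\|\d s\leq C\lambda^{15/8}=o(\lambda^{19/10}).
\end{equation*}
Finally $[\|\rho_n\|]\leq\varepsilon$ by Proposition \ref{reduction}. This proves (v).
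\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec5}

Fix a large $\lambda$, and then $n_*$ and $\beta_*$ as in Proposition \ref{reduction}. This determines the space $\K$ in \eqref{K}, independently of the drag law. We shall decrease $\beta_*$ once more, in terms of $\lambda$ only. Given a drag law satisfying \eqref{split}, take $n_0$ large and let $\mathcal{O}$ be a small $\V$-neighbourhood of $\y^\circ$ in $\K\cap\D(\A)$. Let $\y_0\in\mathcal{O}$.

\subsection{The lifespan is finite}
Let $T<T_*$. Since $\y\in L^\infty(0,T;\D(\A))$, both $\mathcal{B}(\y)$ and $\N(\y)$ are bounded in $H^1$ on $[0,T]$. Duhamel's formula gives $[\|\y_n\|_\H]\leq C(\y,T)N_n^{-1}$, and $N_n^{-1}/E_n\to0$. So the true envelopes at level $n$ tend to zero in $[\|\cdot\|]$ as $n\to\infty$. By \eqref{norms} and the definition of the corrected envelopes, so do all four quantities in \eqref{boot}. Their suprema over $n$ are therefore continuous functions of $T\in[0,T_*)$.

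At $T=0$, \eqref{boot} holds with room to spare. By Proposition \ref{cascade}(v) and continuity, it holds for every $T<\min\{T_*,N_{n_0}^{-2}\}$. Proposition \ref{cascade}(iv) now forces
\begin{equation*}
T_*\leq\tfrac12N_{n_0}^{-2}.
\end{equation*}
Since $\|\y_0\|_\H\leq C_\lambda N_{n_0}^{-1/4}$, both $T_*$ and $\|\y_0\|_\H$ can be made arbitrarily small.

\subsection{The levels ahead of the cascade}
The activation times do not depend on the choice of $T$, so they are now defined in $[0,T_*)\cup\{\infty\}$. By Proposition \ref{cascade}(ii), the levels $n>n_0$ are activated in increasing order.

\begin{lemma}\label{tail}
If $n$ is large enough and $t<\min\{t_{n+1},T_*\}$, then
\begin{equation*}
\|\y(t)\|_{L^\infty}\leq C_\lambda N_n,\qquad\|\nabla\y(t)\|_\H\leq C_\lambda N_n^{3/4}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $n_1=n+\lambda$, $N=N_{n_1}$ and $E=E_{n_1}$. By Proposition \ref{cascade}(iii), $\|\y_j\|_\H\leq\lambda^C\zeta E_j$ on $[0,t]$ for $j>n$. With \eqref{bern} and \eqref{levels}, this gives $\|\y_{n_1}\|_\H\leq E/2$ and $\|\y_{\leq j}\|_{L^\infty}\leq e^{-\lambda}N_j$ for $j\geq n_1-1$. We claim that on $[0,t]$
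\begin{equation}\label{tailb}
\|\y_j\|_\H\leq E(N/N_j)^{3/2}\qquad\text{for all }j\geq n_1.
\end{equation}
As long as \eqref{tailb} holds, \eqref{bern} and \eqref{levels} give
\begin{equation}\label{tailc}
\|\y\|_{L^\infty}\leq\lambda^CN,\qquad\|\nabla\y\|_\H\leq\lambda^CNE.
\end{equation}
Let $j>n_1$. The spectrum of $\y_{\leq j-2}\otimes\y_{\leq j-2}$ does not meet $\Sigma_j$. Hence
\begin{align*}
\|\mathrm{P}_j\mathcal{B}(\y)\|_\H&\leq C\lambda N_j\sum_{i\geq j-1}e^{-\lambda}N_i\|\y_i\|_\H\leq\lambda^Ce^{-\lambda}N_j^2E(N/N_j)^{3/2},\\
\|\mathrm{P}_j\N(\y)\|_{L^2}&\leq\lambda^CN_j^{-1}(\Lambda+\beta_*N^2)NE.
\end{align*}
By Duhamel's formula, $\|\y_j\|_\H$ is at most $4N_j^{-2}$ times the sum of these two bounds and $\|\A\y_0\|_\H$. If $\beta_*$ is small and $n$ is large, this gives \eqref{tailb} with an extra factor $\frac12$. The improved bound also holds at time zero. The function $\sup_jN_j^{3/2}\|\y_j\|_\H$ is continuous in time, since $\y$ is continuous in $\H$ and bounded in $\D(\A)$. So \eqref{tailb} holds on $[0,t]$, and \eqref{tailc} proves the lemma.
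\end{proof}

\subsection{The blow-up rates}
If some level $n>n_0$ were never activated, neither would any higher level be. Lemma \ref{tail} would then bound $\|\nabla\y\|_\H$ on $[0,T_*)$, contradicting Proposition \ref{local}. So $t_n<T_*$ for all $n>n_0$.

The amplitude $\gamma_n$ equals $\zeta/2$ at $t_n$, is at least $3\nu$ at $t_{n+1}$, and never exceeds $5\nu$. By \eqref{growth},
\begin{equation*}
N_n^{-2}\leq t_{n+1}-t_n\leq T_*-t_n\leq N_n^{-2}\log(10\nu/\zeta).
\end{equation*}
Thus $t_n\to T_*$, and for $t\in[t_{n+1},t_{n+2})$ we have $C_\lambda^{-1}\leq N_n^2(T_*-t)\leq C_\lambda$. The upper bounds in \eqref{rates} follow from Lemma \ref{tail}.

For such $t$, Proposition \ref{cascade}(i)-(ii) and the bound on $\rho_n$ show that the coefficients $u_{N_ne_1+\xi}$, $\xi\in Q_n$, equal $N_n\gamma_n/(\sigma V_n)$ up to an error whose $\ell^1$-norm is $o(N_n\gamma_n/\sigma)$. Here $\gamma_n\geq3\nu$. Hence $\|\y_n\|_\H\geq cE_n$, and $\|\nabla\y\|_\H\geq cN_n^{3/4}$. Let $\Xi_n$ be the Fej\'er kernel with spectrum $Q_n$. It has $L^1$-norm one, and its coefficients lie in $[0,1]$ and have sum at least $V_n/8$. Therefore
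\begin{equation*}
\|\y(t)\|_{L^\infty}\geq\Big|\int(v\cdot\y)e^{-iN_nx_1}\Xi_n\d x\Big|=\Big|\sum_{\xi\in Q_n}\widehat{\Xi}_n(\xi)\,u_{N_ne_1+\xi}\,v\cdot w_{N_ne_1+\xi}\Big|\geq cN_n.
\end{equation*}
This proves \eqref{rates}. Undoing the scaling made at the start of Section \ref{sec3} completes the proof of Theorem \ref{main}.\qed

\section{Applications}\label{sec6}

\subsection{Flow invariance preserving feedback controllers}
Let $\mathcal{C}(\y)=\mathcal{P}(|\y|^{r-1}\y)$, and consider the controlled equation
\begin{equation*}
\partial_t\y+\mu\A\y+\mathcal{B}(\y)+\alpha\y+\beta\mathcal{C}(\y)=\mathbf{U}.
\end{equation*}
The method of \cite{BS,GKM} keeps the state in $\K$ by a control with $-\mathbf{U}$ in the normal cone. For our subspace there is only one such control, namely
\begin{equation*}
\mathbf{U}=(\mathrm{I}-\mathrm{P}_\K)\big(\mathcal{B}(\y)+\beta\mathcal{C}(\y)\big).
\end{equation*}
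By Theorem \ref{main}, the closed loop system can lose regularity, although $(\mathrm{I}+\epsilon\A)^{-1}\K\subset\K$ for all $\epsilon>0$. The feedback is orthogonal to $\K$, and each spectral projection of $\A$ maps $\K$ into itself. This gives the following statement.

\begin{corollary}
Let $r=3$ and $\beta\mu\leq\theta_0$, or let $r\in[1,3)$. The blow-up solutions of Theorem \ref{main} satisfy, for every eigenvalue $\kappa$ of $\A$ with eigenprojection $\Pi_\kappa$,
\begin{equation*}
\frac12\frac{\mathrm{d}}{\mathrm{d}t}\|\Pi_\kappa\y\|_\H^2+(\mu\kappa+\alpha)\|\Pi_\kappa\y\|_\H^2+\big(\mathcal{B}(\y)+\beta\mathcal{C}(\y),\Pi_\kappa\y\big)=0\qquad\text{on }(0,T_*).
\end{equation*}
\end{corollary}

These are exactly the identities satisfied by the CBF equations without potential, with the same nonlinear terms. The balance laws for the energy, the enstrophy and the other $H^s$-norms are weighted sums of them. Hence global regularity of the critical CBF equations for all $\beta\mu>0$, if true, cannot be deduced from these identities and functional inequalities alone.

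\subsection{The borderline growth of the drag}
For the potential constructed above, we can say exactly how much the cubic law must be strengthened to remove the condition on the viscosity.

\begin{corollary}
Let $h\in C^1([0,\infty))$ be nonnegative and nondecreasing, with $sh'(s)\leq C_hh(s)$. Let $\N(z)=h(|z|)|z|^2z$, and let $\K$ be the space of Theorem \ref{main}. Then \eqref{eq} has a global strong solution for every $\mu>0$ and every $\y_0\in\K\cap\D(\A)$ if and only if $h$ is unbounded.
\end{corollary}

\begin{proof}
If $h$ is unbounded, then $h(s)s^2-s^2/(4\mu)$ is bounded below for every $\mu$, and Proposition \ref{local} applies. Suppose that $h$ is bounded. After the scaling of Section \ref{sec3} the drag law is $\mu h(2\pi\mu|z|)|z|^2z$, and its derivative is at most $\mu(3+C_h)(\sup h)|z|^2$. For small $\mu$ it satisfies \eqref{split} with $\N_1=0$, so Section \ref{sec5} provides solutions that blow up.
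\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} V. Barbu and S. S. Sritharan, Flow invariance preserving feedback controllers for the Navier-Stokes equation, \emph{J. Math. Anal. Appl.}, \textbf{255} (2001), 281--307.

\bibitem{CDP} A. Cheskidov, M. Dai and S. Palasek, Cascade mechanisms for Navier-Stokes blow-up, arXiv:2609.26790.

\bibitem{CM} D. C\'ordoba and L. Mart\'inez-Zoroa, Blow-up for the incompressible 3D-Euler equations with uniform $C^{1,\frac12-\epsilon}\cap L^2$ force, arXiv:2309.08495.

\bibitem{GKM} S. Gautam, K. Kinra and M. T. Mohan, 2D and 3D convective Brinkman-Forchheimer equations perturbed by a subdifferential and applications to control problems, arXiv:2301.01527.

\bibitem{HR} K. W. Hajduk and J. C. Robinson, Energy equality for the 3D critical convective Brinkman-Forchheimer equations, \emph{J. Differential Equations}, \textbf{263} (2017), 7141--7161.

\bibitem{HRS} K. W. Hajduk, J. C. Robinson and W. Sadowski, Robustness of regularity for the 3D convective Brinkman-Forchheimer equations, arXiv:1904.03311.

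\bibitem{KZ} V. K. Kalantarov and S. Zelik, Smooth attractors for the Brinkman-Forchheimer equations with fast growing nonlinearities, \emph{Commun. Pure Appl. Anal.}, \textbf{11} (2012), 2037--2054.

\bibitem{Le} A. I. Lefter, Navier-Stokes equations with potentials, \emph{Abstr. Appl. Anal.} (2007), Art. ID 79406.

\bibitem{LR} Z. Lei and X. Ren, A simplified proof of finite-time blowup of Navier-Stokes with smooth forcing, arXiv:2611.41379.

\bibitem{Mi} E. Miller, Finite-time blowup for the Fourier-restricted Euler and hypodissipative Navier-Stokes model equations, arXiv:2307.03434.

\bibitem{Pa} S. Palasek, Finite-time blow-up in an elementary model of the 3D Navier-Stokes equations, arXiv:2605.13827.

\bibitem{Tao} T. Tao, Finite time blowup for an averaged three-dimensional Navier-Stokes equation, \emph{J. Amer. Math. Soc.}, \textbf{29} (2016), 601--674.

\end{thebibliography}
\end{document}
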